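\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\so}{\ensuremath{\mathrm{SO}(2)}}
\newcommand{\se}{\ensuremath{\mathrm{SE}(2)}}
\newcommand{\oo}{\ensuremath{\mathrm{O}(2)}}

\title{On Proving $\mathrm{SO}(2)$ Moment Invariants Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karella et al.\ recently showed that magnitudes and pairwise combinations of
Fourier moments determine the moments up to rotation, whichever of them vanish,
and that none of these descriptors can be dropped. Their proof passes through a
second invariant map, built from B\'ezout coefficients. We give a direct proof
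in a few lines. If two inputs have the same descriptors, then every non-zero
moment shows that a certain power of their ratio is a rotation. The exponents
have no common factor, so the ratio is itself a rotation. The argument needs no
normalizer, no canonical pose, no induction on the number of moments, and no
result from invariant theory. Minimality follows from invariance. The same
proof covers several radial functions, negative types, and infinitely many
moments.
\end{abstract}

A rotation-invariant descriptor should forget the orientation of a pattern and
nothing else. For planar patterns, the classical way to achieve this is to
measure the phase of every moment against a reference moment of type
one~\citep{flusser2000,flusser2002}. This fails when the reference vanishes, as
it does for every pattern with a non-trivial rotational symmetry.

In their work on $\se$-invariant networks, Karella et al.~\citep{karella2026}
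remove this restriction by comparing every moment with every other one. Their
main theoretical result is that the resulting map is \textbf{optimal}: it is
invariant, discriminative on all inputs, and minimal
\citep[Appendix~B.3, Theorems~3--5]{karella2026}. The substance lies in
discriminability. If the non-zero moments have types $6$, $10$, and $15$, for
example, then no single moment and no pair of moments fixes the orientation,
yet pairwise information has to suffice.

One known way to handle this is to manufacture a reference moment from all
available ones~\citep{karella2026}. Another is to align the moments two at a
time and then merge the alignments by a Helly-type
theorem~\citep{domokos2009,domokos2022}. We avoid both constructions by asking
only which \emph{powers} of the discrepancy between two inputs are rotations.

This note makes three contributions. First, we prove \textbf{discriminability}
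from one identity and the definition of the order of a group element. Second,
we deduce \textbf{minimality} from invariance, using the test inputs
of~\citep{karella2026} but none of the congruence calculations. Third, we show
that the same argument covers \textbf{arbitrary families of moments} and
contains Flusser's classical result as a special case.

\section{Background: Fourier Moments and the Pairwise Map}
We begin with the notation and the statement to be proved.

\subsection{Moments and Rotations}
Fix $N\in\mathbb{N}$. The \textbf{Fourier moments} of an integrable pattern
$f:S^1\to\mathbb{R}$ are
\begin{equation}
m_k:=\int_0^{2\pi}f(\theta)\,e^{\ii k\theta}\,d\theta,\qquad k=0,\dots,N,
\end{equation}
and $k$ is the \textbf{type} of $m_k$. Negative types add nothing, since
$m_{-k}=\overline{m_k}$. Every vector
$m=(m_0,\dots,m_N)\in\mathbb{R}\times\mathbb{C}^N$ occurs, namely for
\begin{equation}\label{eq:realize}
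f(\theta)=\frac{1}{2\pi}\Big(m_0+2\,\Re\sum_{k=1}^N m_k e^{-\ii k\theta}\Big).
\end{equation}
We identify $\so$ with the group $\T$ of complex numbers of modulus one.
Rotating the pattern by $\alpha$ acts on its moments through
$t=e^{\ii\alpha}$ as
\begin{equation}\label{eq:action}
(t\odot m)_k=t^k m_k .
\end{equation}
A map $\Phi$ on moment vectors is \textbf{invariant} if
$\Phi(t\odot m)=\Phi(m)$ for all $t$ and $m$. It is \textbf{discriminative} if
$\Phi(m)=\Phi(m')$ implies $m'=t\odot m$ for some $t\in\T$. A discriminative
map is \textbf{minimal} if deleting any one component makes it
non-discriminative.

\subsection{The Pairwise Map}
For $1\le k,j\le N$, let $d_{kj}:=\gcd(k,j)$ and
\begin{equation}\label{eq:phi}
\phi_{kj}(m):=
\begin{cases}
m_k^{\,j/d_{kj}}\;m_j^{-k/d_{kj}} & \text{if } m_km_j\neq0,\\
0 & \text{otherwise.}
\end{cases}
\end{equation}
The map of Karella et al.\ is
\begin{equation}\label{eq:Phi}
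\Phi(m):=\Big(m_0,\;\big(|m_k|\big)_{1\le k\le N},\;
\big(\phi_{kj}(m)\big)_{1\le k<j\le N}\Big).
\end{equation}

\paragraph{The Moment of Type Zero.}
Equation~\eqref{eq:Phi} contains one necessary correction. The map printed
in~\citep{karella2026} has $|m_0|$ in place of $m_0$, and therefore confuses
the constant patterns $1$ and $-1$. With $|m_0|$,
Theorem~\ref{thm:discriminative} below shows that the sign of $m_0$ is the only
information lost besides the rotation. On non-negative patterns the two
versions coincide, and our proofs of all three properties also hold within that
class.

\section{Proving Optimality with Coprime Orders}\label{sec:proof}
We now prove the three properties in turn. The only fact we use about groups is
that $x^n=1$ forces the order of $x$ to divide $n$. Indeed, a non-zero
remainder would be a smaller positive exponent that sends $x$ to $1$.

\subsection{Invariance}
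\begin{theorem}\label{thm:invariant}
The map $\Phi$ is invariant.
\end{theorem}

\begin{proof}
By~\eqref{eq:action}, a rotation $t$ preserves $m_0$ and all magnitudes, and it
multiplies $\phi_{kj}$ by $t^{kj/d_{kj}}\,t^{-jk/d_{kj}}=1$.
\end{proof}

\subsection{Discriminability}
\begin{theorem}\label{thm:discriminative}
The map $\Phi$ is discriminative.
\end{theorem}

\begin{proof}
Let $\Phi(m)=\Phi(m')$. Then $m_0=m_0'$, and the two vectors have the same
magnitudes and hence the same support $S:=\{k\ge1\mid m_k\neq0\}$. If $S$ is
empty, then $m=m'$. Otherwise, we must show that their ratio
$u:=(m_k'/m_k)_{k\in S}\in\T^S$ lies in the subgroup of rotations
\begin{equation*}
R:=\{(t^k)_{k\in S}\mid t\in\T\}\subseteq\T^S,
\end{equation*}
where multiplication is componentwise. Equality of the pairwise descriptors
says that
\begin{equation}\label{eq:pair}
u_k^{\,j/d_{kj}}=u_j^{\,k/d_{kj}}
\end{equation}
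for $k<j$ in $S$. This relation is symmetric in $k,j$ and trivial for $k=j$, so
it holds for all $k,j\in S$.

Let $d:=\gcd(S)$. Given $j\in S$, choose $t\in\T$ with $t^d=u_j$.
Raising~\eqref{eq:pair} to the integer power $d_{kj}/d$ gives
\begin{equation}\label{eq:key}
u_k^{\,j/d}\overset{\eqref{eq:pair}}{=}u_j^{\,k/d}=t^k
\quad\text{for all }k\in S,
\qquad\text{so}\qquad u^{j/d}\in R .
\end{equation}
The order of $u$ in the quotient group $\T^S/R$ therefore divides $j/d$ for
every $j\in S$. These integers have greatest common divisor $1$. Hence the
order is $1$, and $u\in R$.
\end{proof}

In the example $S=\{6,10,15\}$, the proof says that $u^6$, $u^{10}$, and
$u^{15}$ are the rotations by $u_6$, $u_{10}$, and $u_{15}$, and that no order
greater than $1$ divides all three exponents.

\subsection{Minimality}
\begin{theorem}\label{thm:minimal}
The map $\Phi$ is minimal.
\end{theorem}

\begin{proof}
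For each component of $\Phi$, the following table gives two inputs on which it
takes different values. Unless listed, $m_0=m_0'=4$ and all other moments are
zero.
\begin{center}
\begin{tabular}{llll}
\toprule
Component & Input $m$ & Input $m'$ & Values\\
\midrule
$m_0$ & $m_0=4$ & $m_0'=5$ & $4,\ 5$\\
$|m_k|$ & $m_k=0$ & $m_k'=1$ & $0,\ 1$\\
$\phi_{kj}$ & $m_k=m_j=1$ & $m_k'=e^{\ii\pi d_{kj}/j},\ m_j'=1$ & $1,\ -1$\\
\bottomrule
\end{tabular}
\end{center}
By Theorem~\ref{thm:invariant}, the two inputs in a row are not related by a
rotation. All other components agree on them, because a pairwise descriptor
vanishes unless both of its moments are non-zero. So the listed component
cannot be deleted.
\end{proof}

The choice $m_0\ge4$ serves only to make the patterns~\eqref{eq:realize}
non-negative.

\section{Comparison with Earlier Proofs}\label{sec:comparison}
We compare Section~\ref{sec:proof} with the original proof and with two routes
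suggested by the theory of separating invariants. The latter were developed for
polynomial invariants of finite and algebraic groups, so we describe what they
require when adapted to $\Phi$.

\paragraph{B\'ezout Normalization.}
The proof in~\citep{karella2026} chooses integers $a_j$ with
$\sum_{j\in S}a_jj=d$, forms the product $\prod_j m_j^{a_j}$, and scales it to
unit modulus. It uses this normalizer to define a second map, shows that this
map is invariant, and inverts it in a canonical pose. Finally, it expresses
each component of the second map through $\Phi$. Of these ingredients, we keep
only $S$ and $d$. For minimality, the original proof supposes that the two test
inputs differ by a rotation, solves for its angle, and reaches a parity
contradiction. Invariance makes that calculation unnecessary.

\paragraph{Helly Dimension.}
This route first proves the theorem for two moments, which shows that the
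cosets $\{t\in\T\mid t^k=u_k\}$ meet pairwise. It then translates the cosets
into a finite cyclic group, as in~\citep[Remark~5.2]{domokos2022}. There,
pairwise intersecting cosets have a common point~\citep{domokos2009}, which is
the Chinese remainder theorem for moduli that need not be coprime. A
self-contained version has to supply all three steps. Our proof uses none of
them.

\paragraph{Lattices of Relations.}
This route shows, for every support $S$, that the exponent vectors of the
$\phi_{kj}$ generate the lattice
$\{a\in\mathbb{Z}^S\mid\sum_k a_kk=0\}$. It then uses the fact that all
invariant monomials together separate orbits;
compare~\citep{domokos2016,dufresne2016,domokos2022}. We need neither the
generation statement nor the separation theorem.

\paragraph{The Remaining Arithmetic.}
The divisibility property of orders rests on division with remainder, as does
B\'ezout's identity. Some arithmetic of this kind is part of the statement
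itself. For coprime $k<j$, apply Theorem~\ref{thm:discriminative} to
$m_k=m_j=m_j'=1$ and $m_k'=e^{2\pi\ii/j}$, with all other moments zero. The
resulting rotation is $t=e^{2\pi\ii a/j}$ with $ak\equiv1\pmod j$, so the
theorem implies B\'ezout's identity for $k$ and $j$. Our proof confines this
arithmetic to one step about one group element.

\section{Conclusion and Limitations}
The optimality of the pairwise map comes down to Eq.~\eqref{eq:key}. Each
non-zero moment bounds the order of the discrepancy between two inputs modulo
rotations, and together these bounds leave no discrepancy. The argument is the
same for every pattern of vanishing moments, and it extends to general moment
families (Appendix~\ref{appendix:general}).

Unlike the B\'ezout construction, our proof does not produce a canonical
representative of each orbit. An aligning rotation is still easy to find, since
for any $j\in S$ it is among the $j$ solutions of $t^j=u_j$. As in the
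definition used in~\citep{karella2026}, minimality means that no component can
be deleted. It does not exclude shorter descriptors of a different form. The
theorem concerns the full complex-valued map~\eqref{eq:Phi} under rotations. It
does not cover the reduced real-valued layer used in the experiments
of~\citep{karella2026}, and its analogue for real parts and reflections is
false (Appendix~\ref{appendix:reflections}).

\section{Related Work}
\paragraph{Moment Invariants and Fourier Descriptors.}
Moment invariants entered pattern recognition with Hu~\citep{hu1962}, and
Wood~\citep{wood1996} discussed discriminability and redundancy as design
criteria. Flusser~\citep{flusser2000,flusser2002} constructed independent and
complete systems from a non-zero reference moment, and Bujack and
Flusser~\citep{bujack2017} made the choice of reference flexible. Amplitudes
and pairwise phase combinations of the kind in~\eqref{eq:phi} go back at least
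to the curve descriptors of Zahn and Roskies~\citep{zahn1972}, and
Crimmins~\citep{crimmins1982} studied complete sets of Fourier descriptors. We
cite these two papers for priority and have not compared their proofs with
ours. The theorem proved here, and the test inputs for $\phi_{kj}$, are taken
from Karella et al.~\citep{karella2026}. Subsequent work treats
three-dimensional moment tensors by means of a general orbit-separation
theorem~\citep{bujack2026}.

\paragraph{Separating Invariants.}
In invariant theory, discriminative families are called separating sets.
Dufresne~\citep{dufresne2008} showed that monomials in at most two variables
separate the orbits of a diagonal finite cyclic group. Cahill et
al.~\citep{cahill2019} applied this to signal classification. They also compare
two inputs through their coordinatewise phase factors, as we do, in an example
with a reference coordinate of type one. The Helly dimension is due to Domokos
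and was developed by Domokos and Szab\'o~\citep{domokos2005,domokos2009}.
Lattice criteria for separating sets of monomials appear
in~\citep{domokos2016,dufresne2016,domokos2022}.

\paragraph{Coprime Orders.}
Proving that a group element is trivial by annihilating it with coprime
integers is a standard device, familiar from transfer arguments in group
cohomology~\citep[Chapter~III]{brown1982}. Our contribution is the observation
that the pairwise descriptors supply such integers directly for the ratio of
two inputs modulo rotations. We are not aware of an earlier proof of the
theorem along these lines.

\appendix

\section{General Moment Families}\label{appendix:general}
A planar pattern has several moments of each type, one for each radial
function, and a complex-valued pattern has independent moments of negative
type. To cover these cases, let $(m_a)_{a\in A}$ be any finite or infinite
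family of moments with types $k_a\in\mathbb{Z}\setminus\{0\}$, so that
$(t\odot m)_a=t^{k_a}m_a$. Moments of type zero are already invariant and are
kept as separate descriptors. With $d_{ab}:=\gcd(k_a,k_b)>0$, define
\begin{equation*}
\phi_{ab}(m):=m_a^{\,k_b/d_{ab}}\;m_b^{-k_a/d_{ab}}
\end{equation*}
if $m_am_b\neq0$, and $\phi_{ab}(m):=0$ otherwise.

\begin{theorem}\label{thm:general}
Let $m$ and $m'$ have the same magnitudes and non-empty support $S\subseteq A$.
Let $J\subseteq S$ be a set of references whose types have the same greatest
common divisor $d$ as the types of all of $S$. If
$\phi_{ab}(m)=\phi_{ab}(m')$ for all $a\in S$ and $b\in J$, then $m'=t\odot m$
for some $t\in\T$.
\end{theorem}

\begin{proof}
Put $u:=(m_a'/m_a)_{a\in S}$ and $R:=\{(t^{k_a})_{a\in S}\mid t\in\T\}$. Given
$b\in J$, choose $t\in\T$ with $t^d=u_b$. Raising
$u_a^{k_b/d_{ab}}=u_b^{k_a/d_{ab}}$ to the power $d_{ab}/d$ gives
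$u_a^{k_b/d}=t^{k_a}$ for all $a\in S$. The order of $u$ in $\T^S/R$ thus
divides $k_b/d$ for every $b\in J$, so it equals $1$.
\end{proof}

The choice $J=S$ shows that the magnitudes and one descriptor per unordered
pair are discriminative, since $\phi_{ba}=\phi_{ab}^{-1}$ and $\phi_{aa}=1$ on
the support. The proofs of Theorems~\ref{thm:invariant} and~\ref{thm:minimal}
apply to these moment vectors with $k_a,k_b$ in place of $k,j$. If $J$ is a
single non-zero moment of type one, we recover the discriminability of
Flusser's basis~\citep{flusser2002}.

\section{Reflections}\label{appendix:reflections}
A reflection conjugates all moments, up to a rotation. Replacing each
$\phi_{kj}$ by its magnitude and real part therefore gives an $\oo$-invariant
map, as noted in~\citep{karella2026}. For $N\ge3$, this map does not separate
$\oo$-orbits. Consider
\begin{equation*}
(m_1,m_2,m_3)=(1,\ii,\ii),\qquad (m_1',m_2',m_3')=(1,\ii,-\ii),
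\end{equation*}
with all other moments zero. The triples $(\phi_{12},\phi_{13},\phi_{23})$ are
$(-\ii,-\ii,\ii)$ and $(-\ii,\ii,\ii)$, so all magnitudes and real parts agree.
The only elements of $\oo$ that preserve $m_1=1$ are the identity and
conjugation. They send $(1,\ii,\ii)$ to $(1,\ii,\ii)$ and $(1,-\ii,-\ii)$,
respectively, and neither of these is $(1,\ii,-\ii)$.

\end{document}
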